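# A Short Proof of the Tracking Bound for Online Zeroth-Order Optimisation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the tracking error bound of Shames, Selvaratnam and Manton for minimising time-varying strongly convex costs from function values. The error after one iteration is written as a sum of three vectors, and the triangle inequality is applied. Neither a smoothed cost nor a bias estimate is needed. The argument yields smaller constants, and it controls the root-mean-square error as well as the mean. Two examples show the sense in which the constants are sharp and how the drift of the minimiser must be indexed.**

***Index Terms*—Optimization algorithms, Gradient-free methods, Time-varying optimization**

## I. Introduction

When a cost function changes faster than it can be minimised, a natural goal is to keep the iterates close to the moving minimiser. A zeroth-order oracle returns only function values, so search directions must be built from finite differences. The cost may then change even between the two evaluations that make up one difference. Shames, Selvaratnam and Manton [1, Theorem 1] bounded the expected error after one iteration in this setting by an affine function of the current error. Their asymptotic bound and parameter choices rest on that theorem. The purpose of this paper is to simplify its proof.

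*Literature Review:* The proof in [1] builds on the Gaussian smoothing technique of Nesterov and Spokoiny [2]. It identifies the mean of the gradient estimate with the gradient of a smoothed cost, and bounds the bias and the second moment of the estimate. These bounds are inserted into an expansion of the squared error. A scalar lemma then converts the resulting quadratic inequality into an affine one. The extension to Hadamard manifolds by Maass *et al.* [3] also passes through a bias bound, a second-moment bound and a quadratic inequality. We know of no other proof of the theorem.

The ingredients used below are not new. Writing a finite difference as a directional derivative plus a remainder is a step in the oracle estimates of [1], [2]. It is used in [4, Section 2.4] to reduce derivative-free methods to directional derivative methods, and in [5, Appendix B.1] to study second moments for a fixed quadratic cost. Tracking with exact directional derivatives is analysed in [6]. Combining a contraction with the triangle inequality is standard for first-order tracking [7], and its mean-square form is familiar from the analysis of Langevin algorithms [8].

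*Contributions:* We separate the finite-difference remainder from the error *before* squaring. No cross term between the two then arises, and that cross term is the only reason a bias bound is needed in [1], [3]. The smoothed cost, the bias bound, the second-moment bound for the full estimate and the scalar lemma all drop out. What remains is Taylor's inequality and the mean squares of two vectors. The theorem is recovered under the same assumptions, for every step-size, with improved constants.

## II. Zeroth-Order Oracle

Let $\mathbb N=\{0,1,\dots\}$ and $k^+:=k+\frac12$. Fix a family $\mathcal F=\{f_k,f_{k^+}\mid k\in\mathbb N\}$ of real functions on $\mathbb R^n$, and let $\|\cdot\|$ be the Euclidean norm. Given $\eta>0$ and step-sizes $\alpha_k>0$, the algorithm of [1] is

$$x_{k+1}=x_k-\alpha_k\,\frac{f_{k^+}(x_k+\eta U_k)-f_k(x_k)}{\eta}\,U_k, \tag{1}$$

where $U_k\sim\mathcal N(0,I_n)$ is independent of $x_0,\dots,x_k$. The assumptions are those of [1].

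**Assumption 1** (Lipschitz gradient). *Each $f\in\mathcal F$ is of class $C^2$, and $\nabla f$ is $L$-Lipschitz.*

**Assumption 2** (Strong convexity). *For some $\sigma\in(0,L]$, each $f\in\mathcal F$ satisfies $\nabla^2f\succeq\sigma I$ everywhere.*

Each $f_t\in\mathcal F$ therefore has a unique minimiser $x_t^\star$.

**Assumption 3** (Drift of the minimiser). *For some $V\ge0$ and all $k\in\mathbb N$, $\|x^\star_{k+1}-x^\star_{k^+}\|\le V$.*

**Assumption 4** (Drift between evaluations). *For some $\delta>0$ and all $k\in\mathbb N$, $|f_k-f_{k^+}|\le\delta$ everywhere.*

The *tracking error* is $e_k:=\|x_k-x^\star_{k^+}\|$. The constants in [1, Theorem 1] are

$$\rho_k:=\sqrt{1-\sigma\alpha_k+2(n+4)L^2\alpha_k^2},$$

$$D_k:=\alpha_k\max\left\{\frac{\eta L\big((n+3)^{3/2}+\delta n^{1/2}\big)}{2\rho_k},\ \sqrt{\frac{\eta^2L^2}{2}(n+6)^3+2L\delta(n+4)^2+\frac{2\delta^2n}{\eta^2}}\right\}.$$

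The constants obtained here are

$$q_k:=\sqrt{1-2\sigma\alpha_k+(n+2)L^2\alpha_k^2},$$

$$\theta:=\sqrt{\frac{\eta^2L^2}{4}n(n+2)(n+4)+L\delta\, n(n+2)+\frac{\delta^2n}{\eta^2}}.$$

All the radicands are positive because $\sigma\le L$. Comparing them term by term, using the second entry of the maximum, gives

$$q_k\le\rho_k,\qquad \alpha_k\theta\le D_k. \tag{2}$$

For $u\sim\mathcal N(0,I_n)$, we use $\mathbb E[uu^\top]=I_n$ and the following elementary moments, which are verified in the appendix:

$$\mathbb E\big[(v^\top u)^2\|u\|^2\big]=(n+2)\|v\|^2,\qquad \mathbb E\|u\|^{2j}=n(n+2)\cdots(n+2j-2). \tag{3}$$

We can now state the main result. Its last assertion is [1, Theorem 1], with the left-hand side written out as it is defined in [1, Eq. (10)].

**Theorem 1.** *Under Assumptions 1–4, the iterates (1) satisfy, for every $k\in\mathbb N$,*

$$\Big(\mathbb E\big[\|x_{k+1}-x^\star_{k+1}\|^2\mid x_k\big]\Big)^{1/2}\le q_ke_k+\alpha_k\theta+V. \tag{4}$$

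*In particular,*

$$\mathbb E\big[\|x_{k+1}-x^\star_{k+1}\|\mid x_k\big]\le\rho_ke_k+D_k+V. \tag{5}$$

*Proof.* All expectations are conditional on $x_k$. Put $u:=U_k$, $y:=x_k-x^\star_{k^+}$ and $v:=\nabla f_{k^+}(x_k)$. Since $\nabla f_{k^+}(x^\star_{k^+})=0$, Assumptions 1 and 2 give $\|v\|\le Le_k$ and $v^\top y\ge\sigma e_k^2$.

Write the difference quotient in (1) as $v^\top u+r$. By Taylor's inequality and Assumption 4,

$$|r|\le\frac{|f_{k^+}(x_k+\eta u)-f_{k^+}(x_k)-\eta v^\top u|+\delta}{\eta}\le\frac{\eta L}{2}\|u\|^2+\frac\delta\eta .$$

The update (1) now reads

$$x_{k+1}-x^\star_{k+1}=\big(y-\alpha_k(v^\top u)u\big)-\alpha_k\,ru+\big(x^\star_{k^+}-x^\star_{k+1}\big). \tag{6}$$

By (3),

$$\mathbb E\|y-\alpha_k(v^\top u)u\|^2=e_k^2-2\alpha_kv^\top y+(n+2)\alpha_k^2\|v\|^2\le q_k^2e_k^2, \tag{7}$$

$$\mathbb E\|ru\|^2\le\mathbb E\Big[\frac{\eta^2L^2}{4}\|u\|^6+L\delta\|u\|^4+\frac{\delta^2}{\eta^2}\|u\|^2\Big]=\theta^2. \tag{8}$$

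Thus, in the norm $Z\mapsto(\mathbb E\|Z\|^2)^{1/2}$, the three terms of (6) have size at most $q_ke_k$, $\alpha_k\theta$ and, by Assumption 3, $V$. The triangle inequality gives (4). Jensen's inequality and (2) then give (5). □

**Remark II.1** (Indexing of the error). In [1] the norm on the left of (5) is denoted $e_{k+1}$. Shifting the index in the definition of $e_k$ gives instead $\|x_{k+1}-x^\star_{(k+1)^+}\|$, which is what $e_{k+1}$ means here and what is needed to iterate the bound. The same proof covers this quantity, since replacing $x^\star_{k+1}$ by $x^\star_{(k+1)^+}$ changes only the last term of (6). Hence

$$\mathbb E[e_{k+1}\mid x_k]\le q_ke_k+\alpha_k\theta+W\le\rho_ke_k+D_k+W, \tag{9}$$

where $W:=\sup_k\|x^\star_{(k+1)^+}-x^\star_{k^+}\|$.

If $V$ is taken to bound this full-step drift, then $W\le V$. If it bounds every half-step, then $W\le2V$, and $2V$ is the drift term in [3, Theorem 1]. Under Assumptions 1–4 alone,

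$$W\le V+\sqrt{2\delta/\sigma}.$$

To see this, let $a=x^\star_j$ and $b=x^\star_{j^+}$ with $j=k+1$. By strong convexity, both $f_j(b)-f_j(a)$ and $f_{j^+}(a)-f_{j^+}(b)$ are at least $\frac\sigma2\|a-b\|^2$. Their sum is at most $2\delta$, so $\|a-b\|\le\sqrt{2\delta/\sigma}$. Section III shows that, under Assumptions 1–4 alone, $W$ cannot be replaced by $V$ in (9).

For a constant step-size, (9) gives an asymptotic bound.

**Corollary 2.** *Let Assumptions 1–4 hold and $\mathbb E[e_0]<\infty$. Suppose $\alpha_k=\alpha\in\big(0,\frac{2\sigma}{(n+2)L^2}\big)$ for all $k$, and write $q$ for the common value of $q_k$. Then*

$$\limsup_{k\to\infty}\mathbb E[e_k]\le\frac{\alpha\theta+W}{1-q}.$$

*Proof.* The condition on $\alpha$ gives $q<1$. Taking expectations in (9) and iterating yields $\mathbb E[e_k]\le q^k\,\mathbb E[e_0]+(\alpha\theta+W)/(1-q)$. □

This step-size interval is more than four times as long as the interval $\big(0,\frac{\sigma}{2(n+4)L^2}\big)$ of [1, Corollary 2]. On the shorter interval, (2) recovers that corollary with the drift measured by $W$.

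## III. Sharpness of the Constants and an Example on Indexing

The first example concerns the constants in (4). Let $f_{k^+}(x)=\frac L2\|x\|^2$ and $f_k=f_{k^+}-\delta$, so that $\sigma=L$ and $V=0$. Then $v=Ly$ and $r=\frac{\eta L}2\|u\|^2+\frac\delta\eta$, so (7) and (8) are equalities. The first term of (6) is even in $u$ and the second is odd. Their inner product therefore has mean zero, as in [5, Appendix B.1], and

$$\mathbb E\big[\|x_{k+1}-x_{k+1}^\star\|^2\mid x_k\big]=q_k^2e_k^2+\alpha_k^2\theta^2 .$$

Taking $e_k=0$ shows that $\theta$ cannot be lowered in (4). Letting $e_k\to\infty$ shows the same for $q_k$ when $\sigma=L$.

The second example justifies the distinction made in Remark II.1. Let $n=1$, let $s>0$ be the solution of $2s=\cos s$, and put

$$f_k(x)=(x-2ks)^2,\qquad f_{k^+}(x)=(x-2ks)^2-\sin(x-2ks).$$

Then $x_t^\star=2ts$ for $t=0,\frac12,1,\dots$, and Assumptions 1–4 hold with $\sigma=1$, $L=3$, $\delta=1$ and $V=s$. Start from $x_0=0$, so that $e_0=s$. Fix $\eta$ and let $\alpha_0\to0$. Since $x_1$ is $\alpha_0$ times a fixed integrable random variable,

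$$\mathbb E[e_1]=\mathbb E|x_1-3s|\to3s,\qquad\text{whereas}\qquad \rho_0e_0+D_0+V\to2s .$$

So (9) fails with $V$ in place of $W$. The theorem of [1] must therefore be read as in (5), which is the inequality its original proof addresses, or with a full-step drift as in (9). Both forms are proved above.

## IV. Conclusion

The tracking bound of [1] follows from one triangle inequality, applied to an exact directional derivative step, a Taylor remainder and the displacement of the minimiser. The resulting estimate holds in root mean square and has smaller constants. The Gaussian law enters only through its covariance and the moments (3). Other isotropic sampling laws with finite sixth moment can therefore be treated by substituting their moments in (7) and (8). Whether a similar splitting simplifies the curved setting of [3] is left for future work.

## Appendix

*Verification of (3).* By rotational invariance, take $v$ along the first coordinate axis. The first expectation is then

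$$\|v\|^2\Big(\mathbb E[u_1^4]+\sum_{i>1}\mathbb E[u_1^2u_i^2]\Big)=\big(3+(n-1)\big)\|v\|^2.$$

The chi-squared variable $\|u\|^2$ has density proportional to $t^{n/2-1}e^{-t/2}$ on $t>0$. Integration by parts gives $\mathbb E\|u\|^{2j+2}=(n+2j)\,\mathbb E\|u\|^{2j}$ for $j\ge0$, and the second identity follows by induction. □
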